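# Multi-Agent Path Planning with Near-Optimal Solution Length on Slidable Instances and on Bounded-Degree Maps with Initial Blanks

Claude

*Autonomous unpublished manuscript*

## Abstract

The MAPP algorithm of Wang and Botea solves SLIDABLE instances of multi-agent path planning, with $n$ units on $m$ nodes, in $O(n^2m^2)$ moves. Later algorithms have smaller worst-case bounds, but those bounds can be far above the optimum of the instance at hand.

We give two algorithms whose guarantees follow the instance. The first solves every SLIDABLE instance with at most $8P$ moves, where $P\le nm$ is the total length of the units' individual paths. The lengths of MAPP's alternate paths play no role. The second needs neither alternate connectivity nor target isolation. On graphs of bounded degree, if every unit starts next to a blank, it decides solvability in polynomial time and returns a solution within a factor $O(\log^{11}m)$ of the optimal number of moves. On such graphs, which include grid maps, this covers the SLIDABLE class and all three of its extensions.

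## 1. Introduction

In multi-agent path planning, units on a shared graph must reach their targets by stepping onto unoccupied nodes. Minimizing the number of moves is NP-hard (Ratner & Warmuth, 1986), even on trees (Geft, 2026). A polynomial-time planner is therefore judged by which instances it solves and by how long its solutions can be.

Wang and Botea (2011) addressed both questions with MAPP. Their SLIDABLE class imposes three conditions: alternate connectivity, an initial blank, and target isolation. Their main theorems bound the running time and the solution length by $O(n^2m^2)$. The length bound drops to $O(n^2m)$ when alternate paths have constant length. Their TI, AC and TI+AC extensions weaken the first and third conditions and keep the second.

We strengthen these guarantees in two ways.

- **SLIDABLE instances, on any graph (Theorem 8).** MAPP's best case is that each unit just follows its own path, for a total of $P$ moves. We always use at most $8P$ moves. On graphs of bounded degree, time, memory and solution length are all $O(nm)$, which is worst-case optimal for time and length.
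- **The initial blank condition alone, on graphs of bounded degree (Theorem 21).** We solve every solvable instance in polynomial time with $O(\mathrm{OPT}\cdot\log^{11}m)$ moves, where OPT is the optimal length.

The second result is the main one. Letting one unit through an occupied tunnel is expensive, but the expense can be shared among many units. Deciding which tunnels to open is thus a network design problem, and we show that this problem determines OPT up to polylogarithmic factors.

Sections 2 and 3 review earlier work and fix the model. Sections 4–6 cover the basic algorithm. Section 7 builds the operations of the extended algorithm, and Section 8 compares their cost with the optimum.

## 2. Related Work

Kornhauser, Miller, and Spirakis (1984) showed that $O(m^3)$ moves suffice for every solvable instance. Push and Rotate (de Wilde, ter Mors, & Witteveen, 2014) is complete given two blanks. The strongest general length bounds we know are those of Nakamigawa and Sakuma (2025). For a graph of diameter $D$ with at least two blanks, on which all states are mutually reachable, they obtain
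$$O\big(nD+n^3/(m-n)+n^2\log(1+\min\{n,m-n\})\big)$$
moves, with refinements in terms of cycles and corridors. For SLIDABLE instances this expression is $O(nD+n^2\log n)$. These bounds do not depend on how far the units have to travel.

Guarantees relative to the optimum are scarcer. Ratner and Warmuth (1986) give a constant factor for the square sliding-tile puzzle. Papadimitriou, Raghavan, Sudan, and Tamaki (1994) give a factor $O(\sqrt m)$ for one robot among movable obstacles. Deligkas, Eiben, Ganian, Kanj, and Ramanujan (2024) achieve additive error $O(n^5)$ on general graphs, in time that is fixed-parameter tractable in $n$. We know of no earlier polylogarithmic ratio for the class treated here.

Several of our ingredients are borrowed. Reducing an instance to a permutation of the occupied nodes goes back to Kornhauser et al. and to Auletta, Monti, Parente, and Persiano (1999). Guo and Yu (2024) park units anonymously before routing them. Undoing preparatory moves appears in MAPP and in Push and Swap (Luna & Bekris, 2011). Nakamigawa and Sakuma sort $j$ units locally in $O(j^2\log j)$ moves and use centroid decompositions. They also present units at a cut node and then reverse the presentation, which we adapt in Section 7.4. The recursion in Lemma 14 follows cache-oblivious stencil computation (Frigo & Strumpen, 2005).

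## 3. Problem Statement

The map is a connected, simple, undirected graph $G$ with $m$ nodes and edge set $E$. Each of the $n$ units $u$ has a start $s_u$ and a target $t_u$. The starts are distinct and form a set $S$, and the targets are distinct and form a set $T$. An unoccupied node is a *blank*. A *move* takes one unit to an adjacent blank. The length $|\Pi|$ of a plan $\Pi$ is its number of moves. Paths are simple, and their length is their number of edges.

We use two devices throughout. A *shift* acts on a path from an occupied node to a blank. The last unit on the path walks to the blank, the preceding unit walks to the node just vacated, and so on. The number of moves equals the length of the path, and only its two ends change occupancy.

The second device is *undoing*. Suppose we make some preparatory moves, permute some units among their current nodes, and then play the preparatory moves backwards, edge by edge. The net effect is the same permutation of those units on their original nodes, with all other units in place.

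**Lemma 1.** *Given paths $\pi(u)$ from $s_u$ to $t_u$ of total length $P$, at most $P$ moves change the occupied set from $S$ to $T$.*

*Proof.* While some unprocessed unit $u$ has a blank target, shift along $\pi(u)$ and call $u$ processed. The occupied nodes are always the targets of the processed units and the starts of the others. When the loop stops, every target is occupied. □

## 4. Three Classes of Instances

**Definition 2** (Wang & Botea, 2011). *An instance is* SLIDABLE *if each unit $u$ has a path $\pi(u)=(l_0,\dots,l_k)$ from $s_u$ to $t_u$ such that:*

1. *for $0<i<k-1$, an alternate path joins $l_{i-1}$ to $l_{i+1}$ and avoids $l_i$;*
2. *$l_1$ is initially blank;*
3. *$\pi(u)$ contains no other unit's target, and the alternate paths contain no target.*

**Definition 3.** *A* turnout *of a target $t$ consists of a neighbour $p$ of $t$ and two neighbours $q,q'$ of $p$, none of the three being a target.*

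**Definition 4.** *An instance is* loose *if every unit initially has a blank neighbour.*

SLIDABLE instances are loose by condition 2. So are the instances in the TI, AC and TI+AC classes, which retain that condition.

**Lemma 5.** *In a* SLIDABLE *instance, $t_u$ has a turnout whenever $|\pi(u)|\ge3$.*

*Proof.* Take $p=l_{k-1}$ and $q=l_{k-2}$. Let $q'$ be the node before $p$ on the alternate path from $l_{k-3}$ to $l_{k-1}$. □

## 5. The Basic Algorithm

The basic algorithm lets units stop on one another's targets and corrects the assignment afterwards.

**Algorithm 1.** Input: paths $\pi(u)$, and a turnout for each target.

1. Occupy $T$ by Lemma 1.
2. For each unit $u$, retrace its moves to $s_u$, append $\pi(u)$, and erase loops. This gives a path $Q_u$ from its current node to $t_u$.
3. While some unit $v$ is misplaced, repeat the following until $v$ is on its target: if $v$ stands on $t_u$, exchange $u$ and $v$ along $Q_u$.

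Step 3 works through one cycle of the permutation at a time. Each $u$ is still at the beginning of $Q_u$ when it is exchanged, and it is on its target afterwards. Hence each $Q_u$ is used at most once.

**Lemma 6.** *Suppose the occupied set is $T$ and every target has a turnout. The units at the ends of a path of length $r$ can be exchanged, with all others restored, in at most $20r$ moves. If the inner nodes are blank, $2r+8$ moves suffice.*

*Proof.* First let the inner nodes be blank. Let the ends be $t,t'$, and let $(p,q,q')$ be a turnout of $t$.

If the path avoids the turnout, move the unit on $t$ to $q$ and the other unit to $q'$. Then move the first to $t'$ and the second to $t$. This takes $2r+8$ moves.

Otherwise, the last turnout node on the path yields a route from $p$ to $t'$, of length at most $r$, that avoids $t$ and one of $q,q'$. Park the first unit on that node, bring the second to $t$, and bring the first to $t'$. This takes at most $2r+4$ moves.

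In general, cut the path at its occupied nodes into pieces $1,\dots,h$, and exchange along pieces $1,\dots,h,h-1,\dots,1$. A piece of length $r'$ is used at most twice, at cost at most $10r'$ each time. □

## 6. Worst-case Analysis

**Theorem 7.** *If every target has a turnout, Algorithm 1 uses at most $41P$ moves and $O(|E|+P)$ time and memory. With shortest paths as input, it is a 41-approximation. If no $\pi(u)$ contains another unit's target, it uses at most $5P+8n$ moves.*

*Proof.* Step 1 makes at most $P$ moves, so $\sum_u|Q_u|\le2P$. Lemma 6 gives a total of at most $P+40P$. For shortest paths, $P\le\mathrm{OPT}$.

If the paths avoid foreign targets, a unit that enters a target in step 1 stays there for the rest of that step. Then no $Q_u$ has an inner target, and the total is at most $P+4P+8n$.

Each step runs in time linear in the paths it reads and the moves it writes. □

**Theorem 8.** *Let an instance be* SLIDABLE*, and let $P$ be the total length of any paths that satisfy Definition 2. Without being given these paths, one can compute a solution with at most $8P$ moves in $O(n|E|)$ time and $O(|E|+P)$ memory.*

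*Proof.* Call a unit *short* if it has a path of length at most two to its target that avoids other targets and begins with a step onto a blank. All targets are initially blank, by conditions 2 and 3. So the short units can follow their shortest such paths one after another. Afterwards, delete their targets from $G$.

Each remaining unit has $|\pi(u)|\ge3$. There are therefore at most $P/3$ of them, and their targets have turnouts by Lemma 5. Breadth-first search finds, for each, a shortest path that avoids other targets. Theorem 7 bounds the total by $5P+8P/3\le8P$. □

Since $P\le nm$, the solution length is $O(nm)$. This order is necessary whenever $m\ge10n$. Take a cycle of $m-n$ nodes, put the units on alternate nodes of one arc, and attach the targets as leaves to $n$ consecutive nodes opposite that arc. The instance is SLIDABLE, and every unit has to travel $\Omega(m)$ edges.

## 7. Extending Completeness to Loose Instances

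From now on the instance is loose and $G$ has maximum degree at most a constant $\Delta$. Hidden constants may depend on $\Delta$. The number of blanks $b$ satisfies $m\le(\Delta+1)b$. Exhaustive search handles $b\le2$, so we assume $b\ge3$.

We call the nodes of $S$ *slots*. A plan *realizes* a permutation $\sigma$ of $S$ if it carries the unit on each slot $s$ to $\sigma(s)$. Each operation below realizes such a permutation, so every operation starts with the same blanks.

**Lemma 9.** *Let $H$ be a connected subgraph in which all but $O(1)$ nodes are blank or adjacent in $H$ to a blank. If $H$ has at least $j\ge1$ blanks, then every node of $H$ has $j$ blanks within distance $O(j)$ in $H$.*

*Proof.* Let $C$ be a large constant. Either all of $H$ is within distance $3j+C$ of the node, or a shortest path of that length starts there. On such a path, the closed neighbourhoods of every third node are disjoint, and all but $O(1)$ of them contain a blank. □

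Because degrees are bounded, the hypothesis survives moving $O(1)$ units or deleting $O(1)$ edges.

### 7.1 Buds and Hubs

**Definition 10.** *If $x$ is an end of a bridge $g$, its* side *is its component in $G-g$. The side is a* bud*, with* mouth *$x$, if $x$ has degree at least three and the side initially contains exactly one blank. A* hub *is a node of degree at least three that lies in no bud.*

The side of a node of degree at least three always contains a blank, by looseness. Hence, for a hub $x$ and any edge $g$ at $x$, the component of $x$ in $G-g$ has at least two blanks.

We use the following case of the theorem of Kornhauser et al. (1984). *If a connected graph has a node of degree at least three, and each of its bridges ends in a leaf, then all states with two blanks are mutually reachable.*

**Lemma 11.** *Buds have $O(1)$ nodes and are pairwise disjoint. Any permutation of the slots of a bud can be realized in $O(1)$ moves.*

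*Proof.* Let $X$ be a bud with mouth $x$, bridge $xv$ and blank $o$. Every node of $X\setminus\{x,o\}$ is adjacent to $o$, which bounds the size. Let $H$ be $X$ together with the edge $xv$. Only $x$ and $o$ can be cut nodes of $H$. If they are adjacent, they form a triangle with another neighbour of $x$ in $X$. So every bridge of $H$ ends in a leaf.

Empty $v$ by a shift outside $X$, which has length $O(1)$ by Lemma 9. Apply the cited theorem to $H$, and undo the shift.

Two sides are disjoint, nested, or together cover $G$. Two buds cannot cover $G$, since $b\ge3$. They cannot be properly nested, since every bridge within a bud ends in a leaf. □

**Lemma 12.** *Suppose a path of length $r$ joins two slots, has blank inner nodes, and contains a hub. Then the two slots can be exchanged in $O(r)$ moves.*

*Proof.* We first bring the two units to neighbours $p,p'$ of a blank hub $x$. If the path has an inner hub, move them along the path.

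Otherwise one end $x$ is a hub, and each inner node has degree two or lies in a bud where the path ends. Choose a neighbour $p$ of $x$ that is neither the second nor the last node of the path. Then $p$ is off the path and adjacent to no inner node. If $p$ is occupied, move its unit to a blank neighbour. Move the unit on $x$ to $p$, and advance the other unit along the path until it is next to $x$.

Only $O(1)$ units have moved, and none has entered $x$. So for every edge $g$ at $x$, Lemma 9 gives a path of length $O(1)$ in $G-g$ from $x$ to another blank. Also, if $x$ and one of its neighbours are blank, the units on any two other neighbours can be exchanged in six moves.

Take a shortest path from $x$ to another blank, with first edge $xw$. It contains no other neighbour of $x$. By emptying $w$ with a shift, and undoing the shift later, we can exchange the units on any two neighbours other than $w$. This suffices unless, say, $w=p'$. In that case all neighbours of $x$ are occupied. It is then enough to exchange $p'$ with any one other neighbour $o$, because $(p\,p')=(p\,o)(o\,p')(p\,o)$ for $o\ne p$.

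Take a shortest path in $G-xp'$ from $x$ to another blank, with first edge $xw'$. If it avoids $p'$, the same argument exchanges $p'$ with a third neighbour. Otherwise it has the form $x,w',\dots,q,p',y,\dots$, where possibly $q=w'$, and its inner nodes are occupied. Empty $y$, if necessary, by a shift along the rest of the path. Then shift from $q$ back to $x$. The unit from $w'$ is now on $x$, and $q,y$ are blank neighbours of $p'$. Using these two blanks, exchange the units on $x$ and $p'$.

Finally, undo all preparatory moves. □

### 7.2 Corridors

We assume that $G$ has a hub, and return to the other case in Theorem 21. The edges not inside buds split into *corridors* $v_0,\dots,v_\ell$. Their inner nodes have degree two, and their ends are hubs, mouths or leaves. We allow $v_0=v_\ell$, and we choose the left end $v_0$ to be a hub. Either all edges of a corridor are bridges or none is. The *body* of a corridor consists of its nodes of degree at most two.

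**Definition 13.** *The* row *of a corridor lists the slots $s_1,\dots,s_k$ of its body from left to right, with $s_i=v_{d_i}$. If $v_\ell$ is a mouth, the row continues with the slots $s_{k+1},s_{k+2},\dots$ of that bud, nearest first, and for these we put $d_i=\ell$.*

*The* capacity *of an end is $\infty$ for a non-bridge corridor. For a bridge corridor it is the initial number of blanks on the side of that end, minus one. Put*
$$L_j=d_1+\dots+d_j$$
*if $\min(j,k+1)$ is at most the left capacity, and $L_j=\infty$ otherwise. Put*
$$R_j=(\ell-d_j)+\dots+(\ell-d_k)$$
*if $v_\ell$ is a hub and $k+1-j$ is at most the right capacity, and $R_j=\infty$ otherwise.*

*The* price *of $s_j$ is $\min(L_j,R_j)$. Its* home *is the left end if $L_j\le R_j$, and the right end otherwise. A slot on a hub is its own home. The* opening cost *of a corridor between hubs is $f=\min_\rho(L_\rho+R_\rho)$, or $f=0$ if $k=0$.*

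Every slot is a hub or lies in exactly one row. A hub end has capacity at least one, and a mouth has capacity zero. The slots with a left home form a prefix of the row. When $f$ is finite,
$$\text{every price in the row is at most } f,\qquad k^2=O(f),\qquad f\le k\ell. \tag{1}$$
Statements about the left end apply symmetrically to a right end that is a hub.

### 7.3 Reordering Units in a Corridor

A *room* is a sequence of distinct nodes $r_0=v_0,r_1,\dots,r_j$, disjoint from $v_1,\dots,v_j$, in which $r_1,r_2$ are adjacent to $r_0$ and each later node is adjacent to an earlier one. A list of $h$ units, $2\le h\le j$, is *staged* if it occupies $v_1,\dots,v_h$ in order and $r_0,\dots,r_h$ are blank.

**Lemma 14.** *A staged list of $j$ units can be permuted arbitrarily in $O(j^2\log j)$ moves.*

*Proof.* A staged pair is exchanged in $O(1)$ moves by way of $r_1$ and $r_2$. From a staged list of $h$ units we can stage any contiguous sublist in $O(h^2)$ moves. Send the $t$ units in front of it to $r_h,\dots,r_{h-t+1}$, in this order, and advance the sublist by $t$ nodes.

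Odd-even transposition sort realizes any permutation in $j$ rounds. Its *gate* $(t,i)$ optionally exchanges positions $i$ and $i+1$ in round $t$. Place this gate at the point $(t+i,t-i)$. If two gates share a position, the later one is at least as large in both coordinates.

Enclose the gates in a square whose side is a power of two and is $O(j)$. Process a square by processing its quadrants in the order low-low, low-high, high-low, high-high. This respects all dependencies. The *window* of a square is the smallest interval containing the positions used by its gates. For side $s$ it has $O(s)$ positions.

Before processing a nonempty quadrant, stage its window, and undo this afterwards. The cost satisfies $C(s)\le4C(s/2)+O(s^2)$, which gives the bound. □

**Lemma 15.** *If $L_j<\infty$, any permutation of $s_1,\dots,s_j$ can be realized in $O(L_j\log m)$ moves.*

*Proof.* Note that $j^2=O(L_j)$. Suppose first that $2\le j\le k+1$. Pack the $j$ units onto $v_1,\dots,v_j$ in $O(L_j)$ moves. Let $H$ be the component of $v_0$ in $G-\{v_1,\dots,v_j\}$.

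Then $H$ contains two neighbours of $v_0$. Otherwise $v_0$ would have degree three, and the corridor would be closed with a fully occupied body. By looseness it would be a triangle whose only blank is $v_0$, and hence a bud.

If $H$ has at least $j+1$ blanks, choose a room in $H$. By Lemma 9, it can be emptied by at most $j+1$ shifts of length $O(j)$. Apply Lemma 14 and undo the preparation. For a bridge corridor, the capacity condition guarantees this case.

For a non-bridge corridor, $H$ contains all $b$ blanks, so the remaining case is $b\le j$. Then $m=O(b)$ and $j=\Theta(m)$. Put $h=b-1\ge2$. We can drop the first unit of the packed list in $O(m)$ moves: empty $v_0$ by a shift that avoids the list, and advance the whole list one step. In this way any $h$ consecutive units can be brought to $v_1,\dots,v_h$, and a room for them emptied, in $O(m^2)$ moves. They can therefore be permuted in $O(m^2\log m)$ moves. Bubble sort on blocks of $\lfloor h/2\rfloor$ units writes any permutation of the $j$ units as a product of $O((j/h)^2)=O(1)$ such permutations.

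Finally, let $j>k+1$. A bud has $O(1)$ slots, so the permutation is a product of $O(1)$ permutations of $s_1,\dots,s_{k+1}$ and of the bud's slots. Lemma 11 handles the latter. □

The next lemma lets several units share one opening cost.

**Lemma 16.** *In a corridor between hubs with $f<\infty$, a permutation of the row that moves at most $w$ slots can be realized in $O((f+w\ell)\log m)$ moves.*

*Proof.* Let $f=L_\rho+R_\rho$. Let $h\le w$ be the number of units that must pass from positions $[1,\rho]$ to positions $[\rho+1,k]$. Lemma 15 permutes each of these ranges in $O(f\log m)$ moves. It therefore suffices to exchange the blocks $[\rho-h+1,\rho]$ and $[\rho+1,\rho+h]$. For a non-bridge corridor, use Lemma 15 with $L_{\rho+h}\le f+h\ell$.

For a bridge corridor, the sides of the two ends are disjoint. As in Lemma 15, stage $[1,\rho]$ at the left end and $[\rho,k]$ at the right end, in $O(f)$ moves. Lists of fewer than two units need no staging. The unit in position $\rho$ is last in both lists, so we can omit all its staging moves and leave it on $s_\rho$. The other left and right moves then take place on opposite sides of $s_\rho$.

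Run the recursion of Lemma 14 on the $2h$ rounds that exchange the blocks. For each window, stage its intersection with $[1,\rho]$ on the left and its intersection with $[\rho,k]$ on the right, again leaving position $\rho$ in place. This costs $O(k^2\log m)=O(f\log m)$ in total.

At most $2h$ gates use position $\rho$. When such a gate is executed, its other unit is next to the relevant hub, and all units that were in front of that one are in the room. So the way from $s_\rho$ is clear. Fetch the unit from $s_\rho$, execute the gate, and send the new holder of position $\rho$ back. Each such gate costs $O(\ell)$ moves. At the end, undo the initial staging. □

**Lemma 17.** *If $L_j<\infty$, the units on $s_1,\dots,s_j$ can be* scanned*, that is, brought to $s_1$ one after another, by permutations of these slots that cost $O(L_j\log^2m)$ moves in total.*

*Proof.* Scan the first $\lceil j/2\rceil$ slots recursively. Bring the other $\lfloor j/2\rfloor$ units to the front by Lemma 15, and scan them recursively. The $d_i$ are nondecreasing, so $L_i+L_{i'}\le L_{i+i'}$. Each level of the recursion thus costs $O(L_j\log m)$. □

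### 7.4 Routing along a Forest

Fix a permutation $\sigma$ of $S$. A slot is *active* if $\sigma$ moves it and it does not lie in a bud whose slots $\sigma$ maps to themselves. The active slots are permuted among themselves. Let $\phi_e$ be the largest price of an active slot in the row of corridor $e$, or zero if there is none.

The *hub network* has the hubs as nodes, and the corridors between hubs with finite opening cost as edges.

**Proposition 18.** *Let $F$ be a forest in the hub network that connects the homes of $s$ and $\sigma(s)$ for each active $s$. Let $a_e$ be the number of these connecting paths that use $e$, and suppose that*
$$K=\sum_{e\in F}(f_e+a_e\ell_e)+\sum_e\phi_e$$
*is finite. Then the restriction of $\sigma$ to the active slots can be realized, in polynomial time, with $O(K\log^3m)$ moves.*

*Proof.* We group slots into disjoint *cells*. Each hub is a cell, with zero or one slot. Each corridor of $F$ is a cell, holding its row. For each end of any other corridor, the slots from that end up to the last active slot with that home form a cell, called a *store*.

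Join each hub to its stores and to its corridors in $F$. The cells form a forest of bounded degree, and we treat each tree separately.

*Recursion.* Cut an edge that splits the tree into two parts of comparable size. It joins a hub $x$ to another cell. Call a unit *red* if its destination lies in the other part. The two parts have equally many red units. We will exchange them in pairs, leaving all other units in place, and then recurse on both parts. The depth is $O(\log m)$.

The home-to-home path of each red unit passes through $x$. So the number of red paths using $e$ equals the number of their ends that $e$ separates from $x$. The exchange preserves the multiset of ends, and a new path can use $e$ only if it has such an end. Hence at most $a_e$ paths use $e$ at every level.

Once a part is a single store, Lemma 15 finishes it. In a single corridor $e\in F$, at most $a_e$ units must change home. Lemma 16 exchanges them, and Lemma 15 finishes the job at both ends. These final steps cost $O(K\log m)$ in total. It remains to carry out one level in $O(K\log^2m)$ moves.

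*Delivering red units.* Root both parts at the cut. The *upper port* of a nonempty cell is its slot nearest the cut, and its *lower port* is its farthest slot. On request, a cell with a red unit in it or below it delivers one to its upper port. A cell without slots forwards the request to a suitable child. The requesting cell takes the delivered unit by an exchange with its own lower port, using Lemma 12. Each cell pauses between requests and behaves as follows.

- A hub that holds no red unit requests one from below.
- A store scans its slots.
- A corridor $e\in F$ first scans the slots whose home is its upper end.

All other red units in or below $e$ are counted in $a_e$. The corridor handles them in batches of size
$$w=\min(a_e,\ k,\ \text{the two capacities}).$$
For a batch already in the row, it moves the batch to the upper $w$ slots by Lemma 16 and scans those slots. Once the row has no red unit left, it loads each further batch by scanning its lower $w$ slots, replacing the scanned units by red units from below. It then moves and scans the batch as before.

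*Cost.* By Lemma 17 and (1), the initial scans cost $O(K\log^2m)$. A corridor with $k,a_e\ge1$ handles $O(a_e/w)$ batches, each of cost $O((f_e+w\ell_e)\log^2m)$. We check that $(a_e/w)f_e=O(f_e+a_e\ell_e)$.

This is clear if $w=a_e$, and it follows from (1) if $w=k$. Otherwise $w$ is the capacity of an end of a bridge corridor. By looseness, the side of that end has $O(w)$ nodes. At most $w$ slots of the row have their home there. Every path using $e$ belongs to a unit that starts or finishes at one of these $O(w)$ places, so $a_e=O(w)$.

Each port exchange costs a constant times the distance covered. Consider the red units that start in the row of $e$ and leave their cell through their home. Their distances inside $e$ sum to $O(\phi_e)$. Every other red unit passing along $e$ is counted in $a_e$ and covers $O(\ell_e)$ there. So port exchanges cost $O(K)$, including the stretches up to $x$.

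*Exchanging across the cut.* Let both parts deliver one red unit, and exchange the two by Lemma 12, along the path through $x$. Treat the arrivals as no longer red, and repeat. Afterwards, undo all operations except the exchanges across the cut.

The parts have disjoint slots, so their operations commute as permutations. By conjugation, the net effect is to exchange the original slots of the $i$th red units delivered by the two parts, for every $i$, and to fix every other slot. □

## 8. Bounding Solution Length by the Optimum

We choose $F$ by *network design*. The input is a graph with a fixed cost and a length on each edge, and a list of node pairs. The output is a path for each pair. The objective is the total length of the paths plus the fixed costs of the edges used, each fixed cost being paid once.

We use two published results, both giving polynomial-time algorithms on $N$-node graphs.

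- Network design with polynomially many pairs has an $O(\log^3N)$-approximation (Kortsarz & Nutov, 2011, building on Chekuri, Hajiaghayi, Kortsarz, & Salavatipour, 2010). The result is stated for node costs and lengths, and subdividing edges gives our version.
- Every connected graph has a spanning tree in which the average distance between the ends of an edge of the graph is $O(\log N\log\log N)$ (Abraham & Neiman, 2012).

### 8.1 Removing Circulations

A plan can cheaply rotate units around a cycle without opening any corridor. The operations of Section 7 do not capture this, so we deal with rotations first.

Consider a plan that realizes a permutation of $S$. Let $M_e$ be its number of moves in corridor $e$. Its net number of left-to-right moves is the same on every edge of $e$. We call this number the *flow* $z_e$. Clearly $|z_e|\ell_e\le M_e$, and $z_e=0$ for a bridge corridor.

In a non-bridge corridor, give $s_i$ the *weight* $\min(d_i,\ell-d_i)$, and let $W_e$ be the total weight. If $k\ge1$, choosing $s_\rho$ next to the midpoint shows that $f_e\le W_e+\ell_e$. The *charge* of the plan is
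$$\chi(\Pi)=|\Pi|+\sum_{e:\,z_e\ne0}W_e .$$

**Lemma 19.** *Given $\sigma$, we can compute in polynomial time a plan $\Pi_1$, realizing some $\sigma_1$, with the following property. If $\sigma$ is realizable in $M$ moves, then $|\Pi_1|=O(M\log^3m)$, and $\sigma\sigma_1^{-1}$ is realizable with charge $O(M\log^3m)$.*

*Proof.* For each non-bridge corridor with $k\ge1$, choose $\mu$ so that $s_1,\dots,s_\mu$ and $s_\mu,\dots,s_k$ both have weight at least $W_e/2$. If $\sigma(s_\mu)=s_{\mu+t}$ lies in the same row, orient the corridor so that $t\ge0$. Otherwise put $t=0$. The edge just right of $s_\mu$ is the *toll edge*.

If $t\ell\le W_e$, $t\le\mu$, and $\sigma(s_i)=s_{i+t}$ for all $\mu-t<i\le\mu$, call these $t$ slots *exempt*. Give them their direct paths within the corridor, which have total length at most $t\ell$.

Apply the network design approximation to $G$, with the pairs $(s,\sigma(s))$ for all non-exempt $s$. All lengths are one. The toll edge of $e$ has fixed cost $W_e$, and other edges have none.

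The computed paths and the exempt paths add up to an integer circulation. Decompose it into simple directed cycles. On each cycle that contains both a slot and a blank, advance every unit to the next slot, using each edge once. This is $\Pi_1$. A skipped cycle contains no corridor with $k\ge1$, because a slot of degree two has a blank neighbour on every cycle through it.

For the analysis, let $\Pi$ realize $\sigma$ in $M$ moves. Call a corridor with a toll edge *quiet* if $M_e<W_e/4$. In a quiet corridor, let $I$ be the set of indices whose units never leave the body. It is an interval, since units cannot pass each other there. A unit that leaves makes at least as many moves in $e$ as its weight. So $I\cap[1,\mu]$ and $I\cap[\mu,k]$ both have weight above $W_e/4$, and in particular $\mu\in I$.

The unit from $s_i$, for $i\in I$, ends on $s_{i+z_e}$. Hence $t=z_e$ and $t\ell\le M_e<W_e/4$. Each weight is at most $\ell/2$, so $I\cap[1,\mu]$ has more than $t$ elements. The exemption test therefore succeeds.

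No non-exempt unit needs the toll edge of a quiet corridor:

- A non-exempt unit of $I$ starts and ends on the same side of that edge.
- Any other unit starting in the body first leaves by the end on its own side.
- A unit that enters the body and leaves it again does both at the same end.
- A unit that enters for good from the left ends at an index below $\min I+t\le\mu$. One that enters for good from the right ends at an index above $\mu$.

Cancelling backtracking in the trajectories of $\Pi$ thus gives a network design solution that uses no quiet toll edge. Its cost is at most $M+4M$, so the computed solution costs $O(M\log^3m)$. The exempt paths in $e$ have total length at most $4M_e$, whether or not $e$ is quiet. This bounds $|\Pi_1|$.

The reverse of $\Pi_1$ followed by $\Pi$ realizes $\sigma\sigma_1^{-1}$. If $e$ is quiet and no computed path uses its toll edge, the flow of this plan in $e$ is $z_e-t=0$. For every other corridor with a toll edge, $W_e$ is at most $4M_e$ or is paid in the computed solution. This bounds the charge. □

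### 8.2 What Every Plan Pays

The *hub problem* of $\sigma$ is network design on the hub network, with fixed costs $f_e$ and lengths $\ell_e$. It has one pair for each active slot $s$, namely the homes of $s$ and $\sigma(s)$.

**Lemma 20.** *If $\sigma$ is realizable with charge $\chi$, then $\sum_e\phi_e=O(\chi)$, and the hub problem has a solution of cost $O(\chi)$.*

*Proof.* Put $M'_e=M_e+W_e$ if $z_e\ne0$, and $M'_e=M_e$ otherwise. Then $\sum_eM'_e\le\chi$. If $z_e\ne0$, we have $\phi_e\le f_e\le M'_e$.

*Ranks.* Now let $z_e=0$. At any time, let $\nu$ be the net number of moves made so far from $v_1$ to $v_0$. The *rank* of a unit on a body node $v_t$ is $\nu$ plus the number of units on $v_1,\dots,v_t$. It is constant during a *visit*, meaning a maximal stay of the unit in the body. At the beginning and at the end of the plan, the unit on $s_i$ has rank $i$, for $i\le k$.

We adopt one convention for bridge corridors. A unit may step from the body onto an end and thereby fill that end's side completely. The only later move that can unblock this side is the same unit stepping back, with the same rank. This must happen, since the side finishes with a blank. We regard the visit as continuing through such a step.

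Suppose a unit enters or leaves by the left end in a visit of rank $i$. While it stands on $v_0$ we have $\nu=i$. For a bridge corridor the side of $v_0$ is then not full, by the convention, so $i$ is at most the capacity. Moreover, the net number of leftward moves over $v_{t-1}v_t$ is then at least $i-|\{h\le k:d_h<t\}|$. Summing the positive terms over $t$, and arguing symmetrically on the right, we get:

(∗) If a visit of rank $i$ uses the left end, then $i$ is at most the left capacity, and $L_j\le M_e$ for $1\le j\le\min(i,k)$. If it uses the right end, then $k+1-i$ is at most the right capacity. If that end is a hub, then also $R_j\le M_e$ for $\max(i,1)\le j\le k$.

*Prices.* If a body slot $s_i$ is active, the initial visit of its unit must end. By (∗) it cannot end at a mouth, and the price of $s_i$ is at most $M_e$.

If a bud has an active slot, some unit starts in the bud and finishes outside it. Visits beginning at the mouth have rank at least $k+1$, so they cannot last until the end of the plan. Hence one of them ends on the left. By (∗), the left capacity is at least $k+1$, and $d_1+\dots+d_k$ and $\ell$ are both at most $M_e$. These conclusions are immediate if the body is empty. The bud's slots therefore have price $O(M_e)$. So $\phi_e=O(M'_e)$ for every corridor.

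*Paths.* For each unit on an active slot, list the hubs on its trajectory, ignoring the steps covered by the convention. Consecutive distinct hubs are joined by a corridor $e$ that the unit traverses, so its own moves pay for $\ell_e$. We claim that $f_e\le2M'_e$. Only the case $z_e=0$, $k\ge1$ needs proof. Let $i$ be the rank of the traversal.

- If $1\le i\le k$, then (∗) gives $f_e\le L_i+R_i\le2M_e$.
- If $i<1$, then $R_1\le M_e$ by (∗). Also $L_1\le\ell\le M_e$, since a hub end has capacity at least one.
- The case $i>k$ is symmetric.

A unit starting on $s_i$ may first leave by the end that is not its home. Then we prepend $e$ to its walk. If $z_e=0$, the larger of $L_i,R_i$ is at most $M_e$ by (∗), so again $f_e\le2M'_e$. We treat the end of the trajectory symmetrically. A unit that reaches no hub needs an edge only if its two homes differ. Then it has moved within the body of a corridor with $z_e\neq0$, and we give it that corridor.

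Each added length $\ell_e$ is at most the unit's own moves in $e$, plus the distances to home of its start or destination in $e$. Over the active slots of one row, the distances to home sum to $O(\phi_e)$. The lengths and fixed costs together are therefore $O(\chi)$. □

### 8.3 Combining the Steps

**Algorithm 2.** Input: a loose instance on a graph of bounded degree.

1. Apply Lemma 1 to shortest paths, obtaining a plan $\Pi_0$. Let $\sigma_0$ be the permutation of $S$ after which $\Pi_0$ takes every unit to its own target.
2. Apply Lemma 19 to $\sigma_0$, and execute $\Pi_1$. Put $\sigma=\sigma_0\sigma_1^{-1}$.
3. If some $\phi_e$ is infinite, or the hub problem is infeasible, report that there is no solution.
4. Approximate the hub problem, and extract a forest $F$ from the result as described below.
5. Realize $\sigma$, using Proposition 18 for the active slots and Lemma 11 for the remaining buds.
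6. Execute $\Pi_0$.

**Theorem 21.** *For every fixed $\Delta$ there is a polynomial-time algorithm with the following guarantee. Given a loose instance on a graph of maximum degree at most $\Delta$, it either correctly reports that there is no solution, or returns a solution with $O(\mathrm{OPT}\cdot\log^{11}m)$ moves.*

*Proof.* Suppose the instance is solvable. We have $|\Pi_0|\le\mathrm{OPT}$. An optimal solution followed by the reverse of $\Pi_0$ realizes $\sigma_0$ in at most $2\,\mathrm{OPT}$ moves.

Assume first that $G$ has a hub. By Lemma 19, $\sigma$ is realizable with charge $\chi=O(\mathrm{OPT}\log^3m)$. By Lemma 20, step 3 does not reject, and step 4 finds paths of cost $O(\chi\log^3m)$.

To extract $F$, view these paths in $G$. Form an auxiliary graph by replacing each separate use of an edge $xy$ with a new two-edge path from $x$ to $y$. Take an Abraham–Neiman tree in each component, and keep $xy$ if one of its two-edge paths lies entirely in a tree. The kept edges form a forest. In it, the total distance between the paired homes is at most $O(\log^2m)$ times the total length of the paths.

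A path between hubs consists of whole corridors. Let $F$ consist of the corridors that lie entirely in this forest. Their opening costs were all paid in step 4, so $K=O(\chi\log^5m)$.

Proposition 18 now uses $O(\chi\log^8m)=O(\mathrm{OPT}\log^{11}m)$ moves. At most $\chi$ buds remain to be permuted, at constant cost each. Conversely, whenever step 3 does not reject, the later steps produce a valid solution. So every unsolvable instance is rejected. All steps take polynomial time.

It remains to treat graphs without a hub. If $G$ is a cycle, a plan from $S$ to $S$ with flow $z$ advances every unit by $z$ slots and has at least $|z|m$ moves. Rotating $|z|$ times attains this, so we can test and realize $\sigma_0$ optimally. If $G$ is a path, $\sigma_0$ must be the identity.

Otherwise $G$ is a single corridor with a bud at one or both ends, and its body is nonempty because $b\ge3$. Mouths have capacity zero. The capacity bounds in (∗), whose proof does not need a hub, then show that a realizable $\sigma_0$ only permutes slots within buds. Lemma 11 realizes it in $O(\mathrm{OPT})$ moves. □

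### 8.4 Network Design Is Unavoidable

**Proposition 22.** *Suppose loose instances of maximum degree three have a polynomial-time constant-factor approximation. Then so does network design with positive, polynomially bounded integer costs and lengths.*

*Proof.* Let edge $e$ have fixed cost $c_e$ and length $l_e$, and put $k_e=\lfloor c_e/l_e\rfloor$. Replacing $c_e$ by $k_el_e$ changes the cost of any solution by a factor of at most two, since every edge used contributes $l_e$ at least once.

Replace each node by a tree of maximum degree three. It has one leaf per incident edge, one leaf per occurrence of the node in a pair, and $3+\sum_ek_e$ spare leaves. Each pair becomes a unit that travels between its two leaves. Replace each edge $e$ by a path of length $Bl_e$ between its two leaves, where $B$ is a sufficiently large polynomial. On alternate nodes in the middle third of this path, place $k_e$ *residents* whose targets equal their starts. The instance is loose.

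A network solution of cost $C$ gives a plan with at most $3BC$ moves. Park the residents of the edges used on spare leaves, route the other units one at a time, and bring the residents back.

Conversely, given a plan, route each pair along the edges whose paths its unit traverses completely. If the path of $e$ is traversed, each of its residents must reach one of its ends, which takes at least $Bl_e/3$ moves. So a plan with $M$ moves gives a network solution of cost at most $3M/B$. □

## 9. Conclusion

On SLIDABLE instances, coordination costs only a constant factor over the units' individual paths. On maps of bounded degree, one blank neighbour per unit is enough for a complete polynomial-time planner with a polylogarithmic approximation ratio.

These results are theoretical. Algorithm 1 is simple and runs in linear time once the paths are known. Algorithm 2 relies on network design routines, and we have optimized neither its running time nor the exponent 11. It remains open whether Theorem 21 holds without the degree bound or without the initial blank condition.
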